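# Group Fairness in Bandits When the Bias Moves the Goalposts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schumann, Lang, Mattei and Dickerson asked whether a contextual bandit can select the truly best candidates from biased feedback, given that the groups are equal on average. Their bias is a fixed vector. We let an evaluator choose a new bias in every round, after seeing the history and the candidates. Suppose the bias acts on $r$ features and the smallest sensitive group has $k\ge2$ arms. We find a sharp threshold. For independent, well-conditioned contexts, the minimax true regret is $\Theta(T)$ if $k\le r$. If $k\ge r+1$ it is $\Theta(T^{2/3})$, the same order as for a fixed bias. For every context density bounded above and below on the unit ball, and coefficients bounded away from zero, we determine the minimax exponent for all $k$ and $r$, with no logarithmic gap. In particular, $O(\sqrt T)$ regret is then possible exactly when $k\ge r-1$. Our algorithms never estimate the bias. They cancel it within each round by randomizing along a linear dependence among the candidates.

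> *"…they redefined the criteria for success at the job as requiring the specific credentials that a candidate of the desired gender happened to have."*
> Uhlmann and Cohen [17]

## 1 Introduction

An agent that learns to hire or lend from human evaluations inherits the biases of its evaluators. Schumann et al. [15] proposed a remedy for the contextual multi-armed bandit: assume that the groups are equal on average, estimate the bias from the observed difference between them, and subtract it. Their bias is a vector of weights on a candidate's features, so it can change the ranking inside a group as well as between groups.

Subtraction requires a bias that stays in place, and human bias need not. Evaluators have been observed to change the weights they put on credentials after seeing who holds them [17]. They may also respond to the correction itself. We ask whether equality of the groups is still enough to recover the right decisions when the bias reacts to the candidates and to the agent. The answer depends on how many members of each group are considered at the same time.

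**Running Example.** A firm hires one person per round from a slate with one applicant from each of $n$ recruiting channels. It learns from an early review of the hire. For applicants in a sensitive group, the reviewer distorts the weights on $r=2$ credentials, education and experience, and picks a new distortion for each slate. Suppose the group has three applicants, and the credentials of the third are the average of those of the other two. Then the first score plus the second minus twice the third contains no bias, whatever the weights are. The firm sees only one review, but by hiring at random it obtains an unbiased estimate of this combination. Any $r+1$ applicants admit such a combination.

**Contributions.** We determine the order in $T$ of the minimax true regret for every group size $k\ge 2$, in two settings defined in Section 3.

| Contexts | $k\le r-1$ | $k=r$ | $k\ge r+1$ |
|---|---|---|---|
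| Diverse (Theorem 1) | $T$ | $T$ | $T^{2/3}$ |
| Smooth (Theorem 2) | $T^{\frac{r-k+1}{r-k+3}}$ | $T^{\frac{r+1}{2r+3}}$ | $T^{\frac{r+1}{2r+4}}$ |

The total distortion may be linear in $T$, and the agent is given no unbiased label for any member of a sensitive group. For somewhat larger groups we prove a bound with explicit polynomial dependence on all parameters (Theorem 3). We also show that the evaluator cannot be allowed to see the pull before choosing the bias (Proposition 4).

## 2 Related Work

Fairness in bandits was introduced by Joseph et al. [8], who take the feedback at face value. Our arms, groups, linear bias and true regret come from Schumann et al. [15], who state a bound of order $T^{2/3}$ for a fixed bias. Gaucher et al. [3] prove nearly matching bounds of that order for linear bandits with a fixed scalar offset between two groups. Our $T^{2/3}$ lower bound uses their observation that measuring a bias can require pulling bad arms. Kleinberg and Raghavan [11] and Grazzi et al. [6] trust the ranking within each group, which we cannot do.

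The closest work on changing distortions concerns semiparametric bandits [7, 9, 10, 12]. There an adversary adds the same number to every arm, and $\tilde O(\sqrt T)$ regret is attainable. From this work we borrow the idea of removing a nuisance term by randomization, which builds on Robinson's orthogonalization [14]. We also borrow the timing of the adversary and the argument that deterministic agents fail [12]. A common shift never changes which arm looks best. Our bias differs between arms, and this is the source of both the threshold and the new exponents.

Other work limits an arm-dependent distortion in some other way. Corruption-robust algorithms need a sublinear total budget [13, 18]. Faw et al. [2] let the bias evolve according to past selection rates. Ghasemi and Crowley [4] use ground-truth audits. To our knowledge, no earlier result covers a group bias that is adaptive, feature-dependent and unbudgeted.

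## 3 Preliminaries

There are $n$ arms, partitioned into a reference group $P_0$ and sensitive groups $P_1,\dots,P_m$. Every group has at least two arms. The smallest sensitive group is $P_1$, and $k=|P_1|$.

In round $t$ the agent sees a *slate* $X_t=(x_{1,t},\dots,x_{n,t})$ of contexts in the unit ball of $\mathbb R^d$. Slates are drawn independently from an unknown distribution $\mathcal D$. The first $r$ coordinates of $x_{i,t}$, where $1\le r\le d$, are its *suspect features* $z_{i,t}$. We drop $t$ when discussing a single round.

The true reward of arm $i$ is $\beta_i\cdot x_i$, where $\beta_i$ is unknown and $\|\beta_i\|\le1$. We formalize equality of the groups as
$$\beta\in\mathcal L:=\Big\{v\in(\mathbb R^d)^n:\ \tfrac1{|P_j|}\textstyle\sum_{i\in P_j}v_i\text{ is the same for all }j\Big\}.$$
This is the form of equality that the correction in [15] presupposes.

### 3.1 Regret with Shifting Bias

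The evaluator knows $\beta$, $\mathcal D$, the agent's algorithm and the whole past. After seeing $X_t$, it chooses vectors $\psi_{1,t},\dots,\psi_{m,t}\in\mathbb R^r$ of norm at most $1$, which stay hidden. We set $\psi_{0,t}=0$. The agent then uses fresh randomness to pull an arm $a_t\in P_j$ and observes
$$y_t=\beta_{a_t}\cdot x_{a_t,t}+\psi_{j,t}\cdot z_{a_t,t}+\mathcal N(0,1).$$
Taking $r=d$ and a constant $\psi_{j,t}$ gives the feedback model of [15].

For a parameter $b$, the *gap* of arm $i$ is $\Delta_i(b)=\max_l b_l\cdot x_l-b_i\cdot x_i$. It lies in $[0,2]$ when all $\|b_l\|\le1$. The true regret is
$$R^*(T)=\mathbb E\sum_{t=1}^T\Delta_{a_t}(\beta).$$

We study two settings.

- **Diverse.** The contexts of different arms are independent, and $\mathbb E[x_ix_i^\top]\succeq\lambda I$ for a given $\lambda\in(0,1/d]$. Discrete features and intercepts are allowed.
- **Smooth.** The density of $\mathcal D$ with respect to $n$ independent uniform points of the unit ball lies in $[1/M,M]$. Also $\|\beta_i\|\ge1/2$ for all $i$.

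Unless stated otherwise, $c,C>0$ denote constants that depend only on $n,d,\lambda,M$. Ties are broken by fixed measurable rules.

## 4 Group Fair Contextual Bandits under Shifting Bias

Let $\kappa=\min(k,r+1)$ and $s=r+1-\kappa$. A *panel* is either one reference arm or $\kappa$ arms of one sensitive group. A *contrast* is a unit vector $w\in\mathbb R^n$ supported on a panel. Its *leak* is $\|\sum_iw_iz_i\|$ for a sensitive panel and $0$ for a reference arm. Its *price* under an estimate $b$ is $\sum_iw_i^2\Delta_i(b)$.

To *probe* $w$, the agent pulls arm $a$ with probability $w_a^2$ and records
$$\varphi=(w_1x_1,\dots,w_nx_n),\qquad \tilde y=y/w_a .$$
Given the slate, the contrast and the bias,
$$\mathbb E\tilde y=\varphi\cdot\beta+\psi_j\cdot\textstyle\sum_iw_iz_i,\qquad \mathbb E\tilde y^2\le5\kappa. \tag{1}$$
The leak therefore bounds the evaluator's influence on a probe, and the price estimates its regret.

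**Algorithm 1 (ContrastProbe).** Start with $b_i=e_1$ for all $i$. For $N=1,2,4,\dots$, run an epoch of $N$ rounds.

1. In each round, draw a panel uniformly at random and compute a contrast $w$ of least leak on it.
2. If $w$ passes the test below, probe it. Otherwise pull an arm maximizing $b_i\cdot x_i$.
3. At the end of the epoch, regress its values $\tilde y$ on $\varphi$ by least squares over $\mathcal L$. Let the new $b_i$ be a nearest vector to the $i$th block of the fit with norm in $[0,1]$ (diverse) or $[1/2,1]$ (smooth).

In the diverse setting, the test is an independent coin that accepts with probability $N^{-1/3}$.

**Theorem 1.** *The minimax true regret over all diverse distributions, parameters and evaluators is $\Theta(T)$ if $k\le r$ and $\Theta(T^{2/3})$ if $k\ge r+1$. In the second case ContrastProbe attains the rate, and the lower bound already holds for a fixed bias.*

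*Proof Sketch.* Any $r+1$ arms carry a contrast with no leak. The difficulty is to show that such contrasts reveal all of $\beta$. Their signal is controlled by a determinant that is linear in each context, so second moments suffice to bound it below. This identifies the differences within each group, and equality of the groups supplies the averages. If $k\le r$, the suspect features can be linearly independent on every slate, and the evaluator can erase the signal. ∎

In the smooth setting the agent can wait for favorable slates. Define
$$\alpha=\max\Big\{\frac{r+1}{r+\kappa+3},\ \frac{s}{s+2}\Big\},\qquad \epsilon=N^{(\alpha-1)/2},\qquad \delta=N\epsilon^4. \tag{2}$$
The test accepts a reference arm if its price is zero. It accepts a sensitive contrast if the leak is at most $\epsilon$, the price is at most $\delta$, and every arm of the panel has $\|z_i\|\ge\tau$ and $|b_i\cdot x_i|\ge\tau$. The constant $\tau=\tau(n,d)$ is fixed in Lemma 6.

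**Theorem 2.** *For every smooth distribution $\mathcal D$, the minimax true regret over all parameters and evaluators is $\Theta(T^\alpha)$, where*
$$\alpha=\frac{r-k+1}{r-k+3}\ \ (k\le r-1),\qquad \alpha=\frac{r+1}{2r+3}\ \ (k=r),\qquad \alpha=\frac{r+1}{2r+4}\ \ (k\ge r+1).$$
*ContrastProbe attains this rate without knowing $\mathcal D$ or $T$. The lower bound holds even if the agent knows $\mathcal D$ and the bias depends only on the current slate.*

*Proof Sketch.* A useful contrast of leak $\epsilon$ and price $\delta\le1$ exists with probability of order $\epsilon^s\delta^{\kappa/2}$. A typical such slate has two arms of one group that are nearly tied for first place and have nearly proportional suspect features. The other arms enter with weights of order $\sqrt\delta$ to cancel the remaining bias. Accuracy $\epsilon$ requires $\epsilon^{-2}$ probes, which cost $\delta\epsilon^{-2}$, and it leaves a greedy loss of $T\epsilon^2$. Balancing these gives (2). For the lower bound, we construct a bias that hides a change in $\beta$ from all cheap pulls on every slate without such a contrast. ∎

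The constants in these two theorems may be exponential in the dimensions. With a modest surplus of arms they become polynomial.

**Theorem 3.** *In the diverse setting, suppose that $\|z_i\|^2\le\zeta\lambda$ almost surely for all $i$, and that $k\ge16\zeta\ln(4r)$. There is a polynomial-time algorithm, given $T$ and $\lambda$, such that against every evaluator*
$$R^*(T)\le C_0\Big(\frac{n\ln(nd)}{\lambda}\Big)^{1/3}T^{2/3},$$
*where $C_0$ is an absolute constant.*

One can always take $\zeta=1/\lambda$. For independent symmetric features $\pm d^{-1/2}$ one can take $\zeta=r$. The bound grows with the cube root of $n$, whereas the leading term stated in [15] for a fixed bias grows with its square root.

Our last result places the model between a weaker evaluator and a stronger one. Part (i) is the usual behavior of greedy algorithms under a margin condition [1, 5].

**Proposition 4.** *Consider the smooth setting.*

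*(i) If the bias is known to be constant, regret $O(\log T)$ is attainable for all $k$ and $r$.*

*(ii) If the evaluator sees the pull before choosing the bias, or if the agent is deterministic, the worst-case regret is $\Theta(T)$.*

Complete proofs are in Appendix A.

## 5 General Discussion & Ethical Implications

The results support two procedural requirements. Each sensitive group should have more candidates under consideration than there are features whose weights can be distorted. Evaluators should also fix their weights for a group before they learn whom they will review. Uhlmann and Cohen [17] found that committing to criteria before learning an applicant's gender eliminated discrimination in their experiment. In our model a weaker commitment suffices: the evaluator may know everything about the slate and may be openly hostile.

The guarantees rest on substantive assumptions. The bias is linear in known features, one group is evaluated fairly, and the groups are equal on average. A false equality assumption would lead the agent to treat a real difference as bias. Probing also passes over some candidates who are believed to be best. Regret counts the cost of this to the agent, and it does not settle what those candidates are owed.

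## 6 Conclusion & Future Research

A bias that changes in every round can be corrected without being learned. We found the group size at which this becomes possible for diverse contexts, and its exact cost in $T$ for smooth contexts. Open questions include the optimal dependence on $n$ and $d$, nonlinear rewards, and whether the agent can discover which features are suspect.

## A Proofs

We write $v^{\rm s}$ for the first $r$ coordinates of $v\in\mathbb R^d$ and $v^{\rm c}$ for the rest.

We use the matrix Chernoff bound [16, Theorem 1.1] in the following form. Let $V$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $B$, with $\mathbb EV\succeq\mu I$. Then
$$\Pr[\lambda_{\min}(V)\le\mu/2]\le p\,e^{-\mu/(8B)}. \tag{3}$$

### A.1 Common Lemmas

**Lemma 1.** *Condition on the past at the start of an epoch of length $N$. In a round without a probe, set $\varphi$ and the leak to zero. Suppose that $\mathbb E(\varphi\cdot v)^2\ge\gamma\|v\|^2$ for all $v\in\mathcal L$, and that $\mathbb E[\mathrm{leak}^2]\le\Lambda$. Then the estimate computed at the end of the epoch satisfies*
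$$\mathbb E\|b-\beta\|^2\le C\Big(\frac1{N\gamma}+\frac\Lambda\gamma\Big).$$

*Proof.* Project each $\varphi_t$ onto $\mathcal L$ and work in that space. These vectors have norm at most $1$. They are i.i.d., since each depends only on its round's slate, panel and coin. Let $V=\sum_t\varphi_t\varphi_t^\top$. By (3), $V\succeq(N\gamma/2)I$ except with probability $nd\,e^{-N\gamma/8}\le C/(N\gamma)$. On the exceptional event we use $\|b-\beta\|^2\le4n$.

Otherwise, condition on all slates, panels and coins of the epoch. The randomness of the pull and the noise in round $t$ is independent of these, of earlier rounds, and of the current bias. By (1), the probes therefore satisfy $\tilde y_t=\varphi_t\cdot\beta+\rho_t+\xi_t$. Here $|\rho_t|\le\mathrm{leak}_t$, and the $\xi_t$ are martingale differences with variance at most $5\kappa$. The least-squares error is $V^{-1}\sum_t\varphi_t(\rho_t+\xi_t)$, and
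$$\mathbb E\Big\|V^{-1}\sum_t\varphi_t\xi_t\Big\|^2\le5\kappa\operatorname{tr}V^{-1},\qquad \Big\|V^{-1}\sum_t\varphi_t\rho_t\Big\|^2\le\|V^{-1}\|\sum_t\mathrm{leak}_t^2 .$$
Take expectations. Moving a block to a nearest vector of admissible norm at most doubles its error. ∎

**Lemma 2.** *Let $v\in\mathcal L$ be a unit vector and let $\nu=1/(2\sqrt n)$. Either $\|v_i\|\ge\nu$ for a reference arm, or $\|v_i-v_l\|\ge\nu$ for two arms of one sensitive group.*

*Proof.* Otherwise the common group average has norm below $\nu$, and each sensitive block is within $\nu$ of it. Then every block has norm below $n^{-1/2}$, which is impossible. ∎

**Lemma 3.** *Consider two environments with the same $\mathcal D$ and with parameters $\beta$ and $\beta'$. Suppose that pulling $i$ on slate $X$ returns $\mathcal N(\mu_i(X),1)$ in the first and $\mathcal N(\mu_i'(X),1)$ in the second. If, in the first environment,*
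$$D:=\mathbb E\sum_{t\le T}\big(\mu_{a_t}(X_t)-\mu'_{a_t}(X_t)\big)^2\le1,$$
*then the two regrets sum to at least $\frac T2\,\mathbb E\min_i\big(\Delta_i(\beta)+\Delta_i(\beta')\big)$.*

*Proof.* By the chain rule, the relative entropy between the two transcripts is $D/2$. By Pinsker's inequality, the two laws of the history before any round share a component of mass at least $1/2$. Given the history, the slate and the pull have the same law in both environments. On the shared component the two gaps of the pulled arm sum to at least the stated minimum. Sum over the rounds. ∎

### A.2 Diverse Contexts

**Lemma 4.** *Let $S$ be a panel of $r+1$ arms, and let $w$ be a contrast on $S$ with zero leak. For every fixed $v$ and all distinct $i,l\in S$,*
$$\mathbb E\Big(\sum_{a\in S}w_a\,v_a\cdot x_a\Big)^2\ge\frac{\lambda^{r+1}}6\|v_i-v_l\|^2 .$$

*Proof.* Let $Z$ have rows $z_a$, let $h_a=v_a\cdot x_a$, and put $F=\det[Z\mid h]$. If $Z$ has rank $r$, then $|w\cdot h|$ is the distance from $h$ to its column space, so $F^2=\det(Z^\top Z)(w\cdot h)^2$. If the rank is smaller, both sides vanish. Since $\operatorname{tr}Z^\top Z\le r+1$, we have $\det(Z^\top Z)\le(1+1/r)^r\le3$. Thus $(w\cdot h)^2\ge F^2/3$.

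The function $F$ is linear in each context. Every linear form $f$ satisfies $\mathbb Ef(x_a)^2\ge\lambda\sum_pf(e_p)^2$. By independence we may apply this to each arm in turn:
$$\mathbb EF^2\ge\lambda^{r+1}\sum_{p_1,\dots,p_{r+1}}F(e_{p_1},\dots,e_{p_{r+1}})^2 .$$
We keep the following distinct terms.

- For $p\le r$, give $e_p$ to both $i$ and $l$, and give the other $r-1$ suspect basis vectors to the other arms. Then $F=\pm(v_{i,p}-v_{l,p})$.
- For $p>r$, give $e_p$ to $i$, and give $e_1,\dots,e_r$ to the other arms. Then $F=\pm v_{i,p}$. Do the same for $l$.

Their squares sum to at least $\frac12\|v_i-v_l\|^2$. ∎

**Proof of Theorem 1.** The bound $R^*(T)\le2T$ always holds.

*Upper bound for $k\ge r+1$.* Every probe has zero leak. By Lemmas 2 and 4, together with $\mathbb E(v_i\cdot x_i)^2\ge\lambda\|v_i\|^2$ for reference arms, Lemma 1 applies with $\gamma=cN^{-1/3}$ and $\Lambda=0$. The estimate used in an epoch of length $N$ therefore has $\mathbb E\|b-\beta\|\le CN^{-1/3}$. A greedy pull has gap at most $2\|b-\beta\|$, and the expected number of probes is $N^{2/3}$. The epoch costs at most $CN^{2/3}$. Summing over epochs gives $CT^{2/3}$.

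*Lower bound for $k\le r$.* Draw an independent Haar-random orthonormal basis for each arm, and let that arm's context be uniform on its basis. Then $\mathbb E[x_ix_i^\top]=I/d$. Almost surely, on each of the finitely many slates, the vectors $(z_i)_{i\in P_1}$ are linearly independent. Fix such bases.

Take arms $1,2\in P_1$. Put $\beta_1=-\beta_2=\sigma e_1$, and set all other blocks to zero. For a small constant $\sigma>0$, every slate admits a vector $\psi$ of norm at most $1$ with $\psi\cdot z_i=-\beta_i\cdot x_i$ for all $i\in P_1$. Leave the other groups unbiased. Under both $(\beta,\psi)$ and $(-\beta,-\psi)$, all feedback has mean zero. For every arm $i$,
$$\Delta_i(\beta)+\Delta_i(-\beta)\ge\sigma|e_1\cdot x_1|,$$
and the right side has mean at least $\sigma/d$. Lemma 3 gives linear regret.

*Lower bound with a fixed bias.* Let all contexts be independent and uniform on an orthonormal basis whose vectors all have first coordinate $d^{-1/2}$. Let $u=T^{-1/3}/6$. Define two environments in which each $\beta_i$ is a multiple of $e_1$, with coefficients
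$$(\tfrac12,-\tfrac12,0,\dots)\text{ on }P_0,\qquad(\tfrac12\pm u,-\tfrac12\mp u,0,\dots)\text{ on }P_1,$$
and zero elsewhere. The only bias is $\psi_1=\mp ue_1$.

The mean feedback differs only on the arms of $P_1$ other than the first, and by at most $4u/\sqrt d$. Those arms have gap at least $1/(2\sqrt d)$. Hence $D\le32u^2R^*(T)$, where the regret is that of the first environment. Either this regret exceeds $T^{2/3}$, or $D\le1$. In the latter case Lemma 3 gives regret at least $cTu$ in one environment, because the two gaps of any arm sum to at least $u/\sqrt d$. ∎

### A.3 Smooth Contexts

We need three lemmas. In proving them we may assume that the contexts are independent and uniform on the ball. This changes expectations of nonnegative functions by a factor of at most $M$.

Fix $b$ with $1/2\le\|b_i\|\le1$ for all $i$. Put
$$u_i=z_i/\|z_i\|,\qquad g_i=\big((b_i^{\rm s}\cdot u_i)^2+\|b_i^{\rm c}\|^2\big)^{1/2}\ \ge\ |b_i\cdot x_i| .$$
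For a set $S$ of $\ell\ge2$ arms, let $\mathcal E_S(\epsilon,\delta)$ be the event that some unit vector $w\in\mathbb R^S$ satisfies
$$\Big\|\sum_iw_iu_i\Big\|\le\epsilon,\qquad\sum_iw_i^2\Delta_i(b)\le\delta.$$
Call $b$ *generic on $S$* in each of the following cases: $d=1$; or $r<d$ and $b_i^{\rm c}\neq0$ for all $i\in S$; or $r=d\ge2$ and the $b_i$, $i\in S$, are pairwise linearly independent.

**Lemma 5.** *Let $0<\epsilon\le\min(\sqrt\delta,\nu)$, with $\nu$ as in Lemma 2, and put $Q=\epsilon^{r+1-\ell}(\delta\wedge1)^{\ell/2}$.*

*(a) For every $\tau>0$, $\Pr[\mathcal E_S(\epsilon,\delta)\text{ and }\min_{i\in S}g_i\ge\tau]\le C_\tau Q$, uniformly in $b$.*

*(b) If $b$ is generic on $S$, then $\Pr[\mathcal E_S(\epsilon,\delta)]\le C_bQ$.*

*Proof.* Gaps are at most $2$, so we may assume $\delta\le2$. Constants may depend on $\tau$ in (a) and on $b$ in (b). In (a), restrict all expectations to the event $\min_{i\in S} g_i\ge\tau$, which depends only on the directions $u_i$.

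*Step 1: from existence to volume.* Put $c_1=1/(4n^{3/2})$. Let $W$ be the random set of those $w\in[-3,3]^S$ that have two coordinates of modulus at least $c_1$ and satisfy
$$\Big\|\sum_iw_iu_i\Big\|\le3\epsilon,\qquad w_i^2\Delta_i(b)\le12\delta\quad\text{for all }i\in S .$$
Suppose that $w^0$ witnesses $\mathcal E_S$. Its largest coordinate has modulus at least $2\nu$. By the triangle inequality, the moduli of its other coordinates sum to at least $2\nu-\epsilon\ge\nu$. So two coordinates have modulus at least $2c_1$.

Using $\epsilon^2\le\delta$, we see that $W$ contains the $c_1\epsilon$-neighborhood of the segment from $w^0$ to $2w^0$. This neighborhood has volume at least $c\epsilon^{\ell-1}$. By Fubini's theorem,
$$c\,\epsilon^{\ell-1}\Pr[\mathcal E_S]\le\int\Pr[w\in W]\,dw. \tag{4}$$
It suffices to bound the integral over the region where two specified coordinates, say $1$ and $2$, have modulus at least $c_1$.

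*Step 2: near-ties.* Condition on the directions. The pair $(\|z_i\|,x_i^{\rm c})$ has a bounded density on a bounded set. The rewards $b_i\cdot x_i$ are therefore independent, with densities at most $C/g_i$.

Let $o\in\{1,2\}$ be the index with the smaller $g_o$. If $w\in W$, then for each $i\in S\setminus\{o\}$,
$$|b_i\cdot x_i-b_o\cdot x_o|\le\max(\Delta_i(b),\Delta_o(b))\le C\delta/w_i^2 .$$
Conditioning also on $x_o$ gives
$$\Pr[w\in W\mid u]\le\mathbf 1\Big\{\Big\|\sum_iw_iu_i\Big\|\le3\epsilon\Big\}\,\frac{C\delta}{\max(g_1,g_2)}\prod_{i\in S\setminus\{1,2\}}\min\Big(1,\frac{C\delta}{w_i^2g_i}\Big). \tag{5}$$

*Step 3: integration.* For $i=1,2$, put $p_i=w_iu_i$, and note that $g_i$ is a function of $p_i$. On $c_1\le|w_i|\le3$, polar coordinates show that the image of $dw_i$ times the law of $u_i$ is at most $C$ times Lebesgue measure on $\mathbb R^r$. Fix the variables of the other arms. Replace the variable $p_1$ by $p=\sum_iw_iu_i$, which ranges over a ball of volume $C\epsilon^r$.

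We claim that for each $p$, the integral of $1/\max(g_1,g_2)$ over the admissible $p_2$ is at most $C$. In (a), and in (b) when $d=1$ or $r<d$, the $g_i$ are bounded below and the claim is immediate. In the remaining case, $g_i\ge|b_i\cdot p_i|/3$. The integral is then at most
$$\int_{\|p_2\|\le3}\frac{3\,dp_2}{\max(|A-b_1\cdot p_2|,\ |b_2\cdot p_2|)}$$
for a number $A$ that does not depend on $p_2$. This is bounded uniformly in $A$, because $b_1,b_2$ are linearly independent and $1/\|\cdot\|$ is locally integrable in the plane.

Finally, $\int_{\mathbb R}\min(1,a/w^2)\,dw=4\sqrt a$, and $\mathbb Eg_i^{-1/2}\le C$. Each of the other $\ell-2$ factors in (5) thus integrates to at most $C\sqrt\delta$. The right side of (4) is at most $C\epsilon^r\delta^{\ell/2}$, as required. ∎

**Lemma 6.** *There is $\tau=\tau(n,d)>0$ such that, for every $b$ as above and all $0<\epsilon\le\delta\wedge1$, the smooth test gives*
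$$\mathbb E(\varphi\cdot v)^2\ge c\,\epsilon^s(\delta\wedge1)^{\kappa/2}\qquad\text{for every unit }v\in\mathcal L.$$

*Proof.* Lowering $\delta$ only removes probes, so assume $\delta\le1$. Let $\eta>0$ be small in terms of $n$ and $d$, and set $\tau=\eta^3/8$. We follow the two cases of Lemma 2.

Suppose first that $\|v_i\|\ge\nu$ for a reference arm $i$. With probability at least $c$, this arm is drawn, $b_i\cdot x_i>0$, $|v_i\cdot x_i|\ge\eta$, and all other estimated rewards are negative. The arm is then probed, and $|\varphi\cdot v|\ge\eta$.

Otherwise, renumber the arms so that $S=\{1,\dots,\kappa\}$ is a sensitive panel with $\|v_1-v_2\|\ge\nu$. With probability at least $c$, this panel is drawn and the contexts other than $x_1$ satisfy the following conditions.

- We have $\|x_2\|\in[\eta/4,\eta/2]$. For $\omega=x_2/\|x_2\|$, each of $b_2\cdot\omega$, $|b_1\cdot\omega|$, $|(v_1-v_2)\cdot\omega|$ and $\|\omega^{\rm s}\|$ is at least $\eta$.
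- For $3\le i\le\kappa$, we have $b_i\cdot x_i\le-\eta$, and $z_i$ is at distance at least $\eta$ from the span of $z_2,\dots,z_{i-1}$.
- For $i\notin S$, we have $b_i\cdot x_i\le0$.

Indeed, apart from the radius of $x_2$, each context is confined to a half-space with a few thin slabs removed. The spans are proper subspaces because $\kappa-2<r$. On this event, the Gram determinant of $z_2,\dots,z_\kappa$ is at least $c$, and hence so is their least singular value.

Write
$$x_1=\sum_{i=2}^\kappa t_ix_i+(p,p'),$$
where $p'\in\mathbb R^{d-r}$ and $p$ lies in the $s$-dimensional orthogonal complement of $z_2,\dots,z_\kappa$ in $\mathbb R^r$. This linear change of variables has Jacobian at least $c$. For a small $\theta>0$, require
$$|t_i|\le\theta\sqrt\delta\ \ (i\ge3),\qquad\|p\|\le\theta\epsilon,\qquad\|p'\|\le\theta,\qquad|b_1\cdot x_1-b_2\cdot x_2|\le\theta\delta .$$
Given the other variables, the last condition allows $t_2$ an interval of length at least $2\theta\delta$. These points $x_1$ therefore fill a volume of at least $c_\theta\,\epsilon^s\delta^{\kappa/2}$.

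In the rest of the proof, implied constants do not depend on $\theta$. We have
$$x_1=t_2x_2+O(\theta),\qquad t_2=\frac{b_2\cdot\omega}{b_1\cdot\omega}+O(\theta),$$
and the ratio has modulus in $[\eta,1/\eta]$. For small $\theta$, it follows that $x_1$ lies in the unit ball and that both $\tau$-conditions of the test hold on $S$. Also, arms $1$ and $2$ have estimated gaps at most $\theta\delta$.

The vector $w^0=(1,-t_2,\dots,-t_\kappa)$ has norm in $[1,C]$, and $\sum_iw_i^0z_i=p$. So the least-leak contrast $w$ has leak at most $\theta\epsilon$. The vector $w-w_1w^0$ has first coordinate zero, and the corresponding combination of $z_2,\dots,z_\kappa$ has norm at most $2\theta\epsilon$. The singular value bound gives
$$w=w_1w^0+O(\theta\epsilon).$$
In particular, $|w_1|\ge c$, and $|w_i|=O(\theta\sqrt\delta)$ for $i\ge3$. The price is thus at most $\theta\delta+O(\theta^2\delta)\le\delta$, and the test accepts. Finally,
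$$\varphi\cdot v=w_1t_2\,(v_1-v_2)\cdot x_2+O(\theta),$$
which has modulus at least $c$ once $\theta$ is a sufficiently small constant. ∎

Fix arms $1,2\in P_1$. Let $\beta^{[u]}$ be obtained from $\beta$ by adding $ue_1$ to $\beta_1$ and subtracting $ue_1$ from $\beta_2$. This preserves membership in $\mathcal L$.

**Lemma 7.** *(a) An arm that maximizes $b_i\cdot x_i$ has expected true gap at most $C\|b-\beta\|^2$.*

*(b) For $0<u\le1/24$, we have $\mathbb E\min_i\big(\Delta_i(\beta)+\Delta_i(\beta^{[u]})\big)\ge cu^2$.*

*Proof.* The true rewards are independent. Since $1/2\le\|\beta_i\|\le1$, their densities are at most $C$ everywhere and at least $c$ on $[0,1/3]$.

(a) The gap is at most $2\|b-\beta\|$. It is positive only if two true rewards are within that distance, which has probability at most $C\|b-\beta\|$.

(b) Fix $o\in P_0$ and a small constant $\eta\in(0,1)$. Require that $\beta_1\cdot x_1\in[1/8,1/4]$ and $|e_1\cdot x_1|\ge\eta$. Require that $\beta_o\cdot x_o$ lie in the middle third of the interval between $\beta_1\cdot x_1$ and $\beta_1^{[u]}\cdot x_1$. Require that all other rewards under $\beta$ be negative. This event has probability at least $cu$. On it, arm $1$ is best under one parameter and arm $o$ is best under the other, each by at least $u\eta/3$. ∎

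**Proof of Theorem 2.** We first check that (2) gives
$$N\epsilon^{s+2}(\delta\wedge1)^{\kappa/2}=1,\qquad\epsilon\le\delta\wedge1. \tag{6}$$
The first fraction in (2) equals $\frac{s+\kappa}{s+2+2\kappa}$, which lies between $\frac s{s+2}$ and $\frac12$. If $s\le2$, this fraction is $\alpha$. Then $\delta\le1$ and $\epsilon^{s+2+2\kappa}=N^{-1-\kappa/2}$. If $s\ge2$, then $\alpha=\frac s{s+2}$, so $\delta\ge1$ and $\epsilon^{s+2}=1/N$. This proves the identity and the three cases in the theorem. The inequality follows from $1/3\le\alpha<1$.

*Upper bound.* Epochs shorter than a constant cost $O(1)$ in total, so let $N$ be large. Suppose that a sensitive contrast $w$ on $S$ is accepted. Normalizing the vector $(w_i\|z_i\|)_i$ gives a witness for $\mathcal E_S(\epsilon/\tau,\delta/\tau^2)$, and $g_i\ge\tau$ on $S$. By Lemma 5(a) and (6), the probability $q$ of a sensitive probe is at most $C/(N\epsilon^2)$, whatever the current estimate is.

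By Lemma 6 and (6), Lemma 1 applies with $\gamma=c/(N\epsilon^2)$ and $\Lambda=q\epsilon^2$. It gives $\mathbb E\|b-\beta\|^2\le C\epsilon^2$. Successive values of $\epsilon$ differ by a constant factor, so the same bound holds for the estimate used during the epoch.

Accepted reference arms are greedy pulls. By Lemma 7(a), greedy pulls cost at most $CN\epsilon^2$ in total. A sensitive probe has expected true gap at most $\delta+2\|b-\beta\|$. Since $\epsilon\le\delta$, these probes cost at most $C\epsilon^{-2}\delta=CN\epsilon^2$. The epoch therefore costs at most $CN\epsilon^2=CN^\alpha$. Summing over epochs gives $CT^\alpha$.

*Lower bound.* Let $T$ be large, and take $\epsilon,\delta$ from (2) with $N=T$. Fix $\beta\in\mathcal L$, independent of $T$, that is generic on $P_1$ and has all norms in $(1/2,1)$. Almost every small perturbation of $\beta_i\equiv\frac34e_1$ within $\mathcal L$ will do. The first environment has parameter $\beta$ and no bias. The second has parameter $\beta'=\beta^{[\sigma\epsilon]}$, for a small constant $\sigma\le1/2$, and a bias on $P_1$ that we now construct.

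Let $\mathcal E=\mathcal E_{P_1}(\epsilon,\delta)$, with gaps computed under $\beta$. We claim that
$$\Pr[\mathcal E]\le C\epsilon^s(\delta\wedge1)^{\kappa/2}=C/(T\epsilon^2). \tag{7}$$
For $k\le r+1$ this is Lemma 5(b). For $k>r+1$ we have $\delta\to0$ and $\mathcal E\subseteq\mathcal E_{P_1}(\sqrt\delta,\delta)$. The same lemma bounds the probability of the larger event by $C\delta^{(r+1)/2}$, which is (7).

On $\mathcal E$, set $\psi=0$. Off $\mathcal E$, let $U$ have rows $u_i$ and let $G=\operatorname{diag}(\Delta_i(\beta))$, both indexed by $P_1$. Put
$$H=\epsilon^{-2}UU^\top+\delta^{-1}G .$$
A unit vector with $w^\top Hw\le1$ would witness $\mathcal E$, so $H\succeq I$.

Let $h_i=(\beta_i'-\beta_i)\cdot x_i/\|z_i\|$ for $i\in P_1$. The first coordinate is suspect, so $\|h\|^2\le2\sigma^2\epsilon^2$. Define
$$v=H^{-1}h,\qquad\psi=-\epsilon^{-2}U^\top v .$$
Then $v^\top Hv=h^\top H^{-1}h\le2\sigma^2\epsilon^2$. Hence $\|\psi\|^2\le\epsilon^{-2}v^\top Hv\le2\sigma^2$, and the bias is admissible. Moreover $h+U\psi=Gv/\delta$. Thus, off $\mathcal E$ and for $i\in P_1$,
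$$(\mu_i'-\mu_i)^2=\|z_i\|^2\Big(\frac{\Delta_i(\beta)v_i}\delta\Big)^2\le\frac{\Delta_i(\beta)}\delta\,v^\top Hv\le\frac{2\sigma^2\epsilon^2}\delta\,\Delta_i(\beta).$$
On $\mathcal E$ the squared difference is at most $\sigma^2\epsilon^2$. Outside $P_1$ it is always zero.

Let $R^*(T)$ be the regret in the first environment. If it exceeds $T\epsilon^2=T^\alpha$, we are done. Otherwise, (7) and $\delta=T\epsilon^4$ give
$$D\le\frac{2\sigma^2\epsilon^2}{\delta}R^*(T)+\sigma^2\epsilon^2T\Pr[\mathcal E]\le C\sigma^2 .$$
Choose $\sigma$ so that $D\le1$. By Lemmas 3 and 7(b), one of the environments has regret at least $c\sigma^2T\epsilon^2=\Omega(T^\alpha)$. ∎

### A.4 Large Groups

In this subsection all constants are absolute, and the hypotheses of Theorem 3 hold.

Let $\mathcal M$ be the space of $v\in(\mathbb R^d)^n$ with $\sum_{i\in P_j}v_i^{\rm s}=0$ for all $j\ge1$. For a given slate, let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto
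$$\Big\{w:\ \textstyle\sum_{i\in P_j}w_iz_i=0\text{ for all }j\ge1\Big\}.$$
Define $A:\mathcal M\to\mathbb R^n$ by $Av=\Pi\,(v_i\cdot x_i)_i$. Then $\|A\|\le1$.

**Lemma 8.** $\mathbb E[A^\top A]\succeq(\lambda/2)I$.

*Proof.* The quadratic form splits over the groups, and the bound is immediate for $P_0$. Fix a sensitive group of size $p\ge k$, and let all sums run over its arms.

Put $h_i=v_i\cdot x_i-\psi\cdot z_i$, where the deterministic vector $\psi$ minimizes $Q=\sum_i\mathbb Eh_i^2$. The group's block of $Av$ is $\Pi h$. Since $v\in\mathcal M$,
$$Q\ge\lambda\sum_i\|v_i-(\psi,0)\|^2\ge\lambda\sum_i\|v_i\|^2 .$$
By the choice of $\psi$, the vector $\xi=\sum_ih_iz_i$ has mean zero. Independence then gives $\mathbb E\|\xi\|^2\le\zeta\lambda Q$.

Let $\Sigma=\sum_iz_iz_i^\top$, and let $\mathcal B$ be the event $\lambda_{\min}(\Sigma)<p\lambda/4$. Off $\mathcal B$,
$$\|h-\Pi h\|^2=\xi^\top\Sigma^{-1}\xi\le4\|\xi\|^2/(p\lambda).$$
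On $\mathcal B$ we use $\|h-\Pi h\|^2\le\sum_ih_i^2$. For each $i$, the event $\mathcal B$ implies $\lambda_{\min}(\Sigma-z_iz_i^\top)<p\lambda/4$. This last event is independent of $h_i$, and by (3) it has probability at most $re^{-p/(16\zeta)}$. Therefore
$$\mathbb E\|h-\Pi h\|^2\le\big(4\zeta/p+re^{-p/(16\zeta)}\big)Q\le Q/2 ,$$
and so $\mathbb E\|\Pi h\|^2\ge Q/2$. ∎

**Proof of Theorem 3.** Put $K=n\ln(nd)/\lambda$. If $T<512K$, the bound $R^*(T)\le2T$ suffices. Otherwise let $N=\lceil K^{1/3}T^{2/3}\rceil$, so that $64K\le N\le T$.

Define $\theta\in\mathcal M$ by subtracting the suspect part of the common group average from each sensitive block of $\beta$. We recover $\beta$ from $\theta$ by adding back the suspect part of the average over $P_0$. Thus, on any slate, each true reward equals $g\cdot\theta$ for a known $g\in\mathcal M$ with $\|g\|\le2$.

The algorithm pulls uniformly at random for $N$ rounds. It sets
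$$Y_t=ny_te_{a_t},\qquad V=\sum_{t\le N}A_t^\top A_t,\qquad\hat\theta=V^{+}\sum_{t\le N}A_t^\top Y_t ,$$
and afterwards pulls an arm with the largest estimate $g\cdot\hat\theta$.

By Lemma 8 and (3), $V\succeq(N\lambda/4)I$ except with probability $nd\,e^{-N\lambda/16}\le8K/N$. Condition on exploration slates for which this inequality holds.

Let $\mathbb E_t$ denote expectation given also the past and the bias of round $t$. The projection $\Pi_t$ removes both the bias and the subtracted average, so $\Pi_t\mathbb E_tY_t=A_t\theta$. Fix $g$, and put $f_t=A_tV^{-1}g$ and $W_t=f_t\cdot Y_t$. Then
$$g\cdot(\hat\theta-\theta)=\sum_t(W_t-\mathbb E_tW_t),\qquad\sum_t\|f_t\|^2\le\frac{16}{N\lambda},\qquad\|f_t\|\le\frac8{N\lambda}.$$
Let $\chi=n/(N\lambda)$. For $|u|\le1/(8\chi)$ we have $|uW_t|\le|y_t|$, and so
$$e^{uW_t}\le1+uW_t+u^2W_t^2e^{|y_t|}.$$
Given the pull, $y_t$ is Gaussian with unit variance and mean in $[-2,2]$. Hence $\mathbb E_t[W_t^2e^{|y_t|}]\le Cn\|f_t\|^2$. Multiplying over the rounds gives
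$$\mathbb E\,e^{u\,g\cdot(\hat\theta-\theta)}\le e^{Cu^2\chi}.$$

A later slate is independent of $\hat\theta$. Apply this bound to its $n$ vectors $g$, with both signs and $u=\sqrt{\ln(nd)/\chi}$. This value of $u$ is allowed because $N\ge64K$. The expected largest error among the $n$ estimates is at most
$$\ln(2n)/u+Cu\chi\le C\sqrt{K/N}.$$
Altogether, $R^*(T)\le2N+CT\sqrt{K/N}+16TK/N\le C_0K^{1/3}T^{2/3}$. ∎

### A.5 Weaker and Stronger Evaluators

**Proof of Proposition 4.** (i) Play greedily in doubling epochs. After each epoch, regress the feedback on the context separately for each arm. From each fit subtract its group's average fit and add the reference group's average fit. Then move each block to a nearest vector of norm in $[1/2,1]$.

The first case in the proof of Lemma 6 applies to every arm, and shows that each arm's expected design matrix per round is at least $cI$. As in Lemma 1, outside an event of probability $C/N$ the fits estimate $\beta_i+(\psi_j,0)$ with mean squared error $C/N$. The centering removes $\psi_j$ exactly, so $\mathbb E\|b-\beta\|^2\le C/N$. By Lemma 7(a), each epoch costs $O(1)$.

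(ii) Let $\beta_i\equiv\frac34e_1$ and $\beta'=\beta^{[1/24]}$. Under $\beta$, use no bias. Under $\beta'$, the evaluator chooses $\psi_{1,t}=(\beta_{a_t}-\beta'_{a_t})^{\rm s}$. It can do so if it sees the pull, or if it can compute the pull because the agent is deterministic. The feedback then has the same law in both environments. Lemmas 3 and 7(b) give linear regret. ∎
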